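# Heavy-tailed Linear Bandits: Best-of-both-worlds Regret for Every Arm Set and Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ito and Li (2025) gave the first best-of-both-worlds (BOBW) algorithm for linear bandits with $K$ arms whose losses have only a bounded moment of order $\varepsilon\in(1,2]$. Its guarantees are governed by the dimension and the smallest gap. We give a single algorithm that improves these guarantees in every regime.

Its adversarial regret is within a factor $(\log K)^{1-1/\varepsilon}$ of the minimax regret of the given arm set, for large horizons $T$. Its stochastic regret is $c\log K\log T$ to leading order, where $c$ is the value of an allocation program, and we prove a lower bound of order $c\log T$.

Under corruption of size $C$, the algorithm has two further guarantees. One has a corruption term of order $(C/\Delta_{\min})^{1/\varepsilon}$ with no dependence on $T$. At $\varepsilon=2$, this closes a gap left by Zhao and Tan (2026). The other depends only on a finite-horizon version of $c$ and grows as $C^{\varepsilon/(2\varepsilon-1)}$, up to logarithms. We show that this exponent is optimal for every $\varepsilon<2$.

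## 1 Introduction

In a heavy-tailed bandit problem, the losses have a bounded moment of some order $\varepsilon\in(1,2]$ and may have infinite variance (Bubeck et al., 2013). Write $r=\varepsilon/(\varepsilon-1)$. For linear bandits with $K$ arms in dimension $d$, Zhao, Ito and Li (2025, Theorem 3 and Corollary 1) obtain regret of order $\sqrt d(\log K)^{1/r}T^{1/\varepsilon}$ against an adversary. With the same algorithm, they obtain $d^{r/2}\Delta_{\min}^{1-r}\log K\log T$ in the stochastic regime.

Both bounds can be far from the truth. For orthogonal arms, the correct adversarial dependence is $d^{1/r}$. In the stochastic regime, a bad arm can carry enough information to resolve a tiny gap cheaply, so the regret need not depend on $\Delta_{\min}$ at all. Zhao, Ito and Li list the second issue as an open direction. Zhao and Tan (2026) address it for bounded losses.

This paper resolves both issues under heavy tails, up to factors of $\log K$. All of the following upper bounds hold for one algorithm, which knows neither the regime, the horizon, nor the corruption level.

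- **Adversarial and self-bounding regimes.** We replace $\sqrt d$ by a quantity $\Gamma\le\min\{\sqrt{2d},2K^{1/r}\}$ determined by the arm set (Theorem 1). A lower bound of order $\Gamma T^{1/\varepsilon}$ holds for every arm set (Theorem 3(a)).
- **Stochastic regime.** We replace $d^{r/2}\Delta_{\min}^{1-r}$ by the value $c(\Delta)$ of an $L_r$ allocation program, with a finite-time bound (Theorem 2). Regret of order $c(\Delta)\log T$ is necessary (Theorem 3(b)).
- **Corruption.** We remove the dependence on $T$ from the corruption term (Theorem 2(b)). We also find the optimal exponent of $C$ when the coefficient may depend only on the instance complexity (Theorems 2(a) and 3(c)). For $\varepsilon<2$ it is $r/(r+1)=\varepsilon/(2\varepsilon-1)$, which exceeds $1/\varepsilon$.

**Table 1.** Leading terms of BOBW bounds. Factors depending only on $\varepsilon$ are omitted.

| | Adversarial | Stochastic | Corruption term |
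|---|---|---|---|
| Zhao, Ito and Li (2025) | $\sqrt d(\log K)^{1/r}T^{1/\varepsilon}$ | $d^{r/2}\Delta_{\min}^{1-r}\log K\log T$ | $\sqrt d(\log K\log T)^{1/r}(C/\Delta_{\min})^{1/\varepsilon}$ |
| Zhao and Tan (2026), bounded losses | $\sqrt{dT\log K}$ | $c(\Delta)\log K\log T$ | $\sqrt{Cd\log K}\,\Delta_{\min}^{-129/256}$ |
| **This paper** | $\Gamma(\log K)^{1/r}T^{1/\varepsilon}$ | $c(\Delta)\log K\log T$ | $\Gamma(\log K)^{1/r}(C/\Delta_{\min})^{1/\varepsilon}$ |

### 1.1 Literature Review

**Heavy-tailed bandits.** Shao et al. (2018) and Xue et al. (2020) study stochastic heavy-tailed linear bandits. Tajdini et al. (2025) choose experimental designs that control the $\varepsilon$-th moment of a least-squares estimator. They prove upper bounds that depend on the arm set, and lower bounds for particular arm sets. We optimize the estimator together with the design, in the spirit of exploration by optimization (Lattimore and György, 2021). Foster et al. (2022) relate that method to lower bounds in general decision problems.

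**Best-of-both-worlds bandit algorithms.** The self-bounding analysis is due to Zimmert and Seldin (2021), and stability–penalty matching to Ito et al. (2024). Section 4 adapts three ideas of Zhao, Ito and Li (2025): bonus-shifted clipping, the heavy-tailed matching rule, and a moment bound that shrinks as the distribution concentrates.

**Instance optimality.** Allocation programs go back to Graves and Lai (1997) and, for linear bandits, Lattimore and Szepesvári (2017). For bounded losses, Lee et al. (2021) obtain a BOBW bound with leading term $c(\Delta)\log T\log(KT)$. They sample from an estimated allocation and use earlier negative regret to pay for failed tests, as we do.

Zhao and Tan (2026) obtain the bounds in Table 1 using follow-the-regularized-leader (FTRL) alone. They prove a lower bound of $\Omega(\min\{\sqrt T,\sqrt{C/\Delta_{\min}}\})$, and also a $C^{2/3}$ lower bound on an infinite arm set.

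Our backtracking is borrowed from noisy binary search (Feige et al., 1994). Our rule for combining learners is a form of regret balancing (de Rooij et al., 2014; Abbasi-Yadkori et al., 2020). The use of a hard initial segment in corruption lower bounds follows Ito (2021).

## 2 Preliminaries

The arm set $\mathcal A$ has $K$ elements, whose features $\phi_a$ span $\mathbb R^d$, with $d\ge2$. In round $t$, an adversary who has seen the past chooses $\theta_t$ and loss distributions with means $f_{t,a}=\langle\phi_a,\theta_t\rangle$ and $\mathbb E|\ell_{t,a}|^\varepsilon\le\sigma$. The learner draws $a_t\sim p_t$ and observes $\ell_{t,a_t}$. The regret is
$$\operatorname{Reg}_T=\max_a\mathbb E\sum_{t=1}^T(f_{t,a_t}-f_{t,a}).$$

As in Zhao, Ito and Li (2025), $\varepsilon$ and $\sigma$ are known. We measure losses, gaps and corruption in units of $\sigma^{1/\varepsilon}$. Thus $\sigma=1$ and $\|f_t\|_\infty\le1$.

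**Notations.** Put $m=\max\{2,\log K\}$, $\log_+x=\max\{1,\log x\}$, and $\delta_j=2^{1-j}$ for $j\ge0$. Let $\mathcal L=\{(\langle\phi_a,\theta\rangle)_a:\theta\in\mathbb R^d\}$ and $\phi(p)=\sum_ap_a\phi_a$. Scalars are added to vectors coordinatewise.

We write $\Delta(f)=f-\min f$, and $\rho(y)$ for the second smallest coordinate of $y$, counting multiplicity. The expectation $\mathbb E_t$ is conditional on everything fixed before $a_t$ is drawn. The notation $O(\cdot)$ hides absolute constants, and $\lesssim$ hides factors depending only on $\varepsilon$.

**Definition 1 (Regimes).**

- A *$(\Delta,C,T)$ self-bounding constraint* holds if $\operatorname{Reg}_T\ge\mathbb E\sum_t\Delta_{a_t}-C$, where $\Delta\in[0,2]^K$ has exactly one zero.
- The environment is a *$C$-corruption* of $f\in\mathcal L$, where $\|f\|_\infty\le1$, if $\sum_t\|f_t-f\|_\infty\le C$ almost surely. In this case $\Delta=\Delta(f)$.

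In both cases $\Delta_{\min}=\rho(\Delta)$. A *stochastic instance* has fixed loss distributions, so that $C=0$.

For $N\in\mathbb R_{>0}^K$, define the norm
$$\|x\|_N=\max\Big\{\langle x,\theta\rangle:\sum_aN_a|\langle\phi_a,\theta\rangle|^r\le1\Big\}=\min\Big\{\Big(\sum_a|w_a|^\varepsilon N_a^{1-\varepsilon}\Big)^{1/\varepsilon}:\sum_aw_a\phi_a=x\Big\}.\tag{1}$$
The two expressions agree by the Hahn–Banach theorem. The norm decreases in $N$ and satisfies $\|x\|_{kN}=k^{-1/r}\|x\|_N$. The second expression shows that $\|x\|_N^\varepsilon$ is convex in $N$.

**Definition 2 (Complexities).** Let $y\ge0$ have at most one zero. Call $N>0$ *feasible for $y$* if $\|\phi_a-\phi_b\|_N\le y_a+y_b$ for all $a,b$. Set
$$c(y)=\inf\{\langle N,y\rangle:N\text{ is feasible for }y\},\qquad \iota_T=m\sum_{j:\,\delta_j\ge1/T}c(\Delta+\delta_j).$$
For fully supported distributions $q,\pi$, let $V(q,\pi)=\sum_{a,b}q_aq_b\|\phi_a-\phi_b\|_\pi^\varepsilon$. Set
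$$\Gamma^\varepsilon=\max\Big\{1,\ \sup_q\inf_{\pi:\,\phi(\pi)=\phi(q)}V(q,\pi)\Big\},\qquad D=m\Gamma^r.$$

At $\varepsilon=2$, $c(\Delta)$ is the constant of Lattimore and Szepesvári (2017), up to a numerical factor.

**Lemma 1.**

1. $\Gamma\le\min\{\sqrt{2d},2K^{1/r}\}$.
2. $c(ky)=k^{1-r}c(y)$. If $y/k\le y'\le ky$, then $c(y')\le k^{r+1}c(y)$.
3. $c(y)\ge\rho(y)(2\|y\|_\infty)^{-r}$, and hence $\iota_T\gtrsim m$. If $y>0$, then $c(y)\le\sum_ay_a^{1-r}$.

To estimate $\langle x,\theta_t\rangle$, take the minimizer $w$ in (1) for $N=p_t$, and put
$$Z=w_{a_t}\ell_{t,a_t}/p_{t,a_t},\qquad \widehat Z_t(x,\tau)=Z\,\mathbf 1\{|Z|\le\tau\}.$$

**Lemma 2.** If $\|x\|_{p_t}^\varepsilon\tau^{1-\varepsilon}\le\zeta$, then $\widehat Z_t(x,\tau)$ has conditional bias at most $\zeta$ and conditional second moment at most $\zeta\tau$.

This condition holds when $\tau=n\zeta/h$ and $\|x\|_{p_t}\le\zeta(n/h)^{1/r}$. Over at most $n$ predictably chosen rounds of this kind, with probability at least $1-2e^{-h}$, all partial sums of $\widehat Z_t(x,\tau)-\langle x,\theta_t\rangle$ have absolute value at most $4n\zeta$.

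Both lemmas are proved in Appendix D.

## 3 Challenges and Technical Insights

### 3.1 Obstacles to Instance-optimal Regret

The usual self-bounding analysis measures how often suboptimal arms are played and converts that count into regret through $\Delta_{\min}$. Reaching $c(\Delta)$ instead requires an allocation adapted to all the gaps.

There are about $\log T$ scales at which the gaps must be estimated. Making every estimate correct with probability $1-1/T$ costs a second factor of $\log T$. We allow a small constant failure probability and repair mistakes by backtracking. The same repair mechanism handles corruption.

A learner of this kind can be slow against an adversary. However, it can keep a running upper bound on its own expected regret that is valid in every environment. This lets us combine it with FTRL at a constant cost.

### 3.2 A Framework for Combining Learners

Before each of its rounds, a learner quotes a nonnegative *charge* determined by its own history. The charge is paid when the learner receives the round. Write $P$ for the total paid, and $\bar P$ for $P$ plus the current quote. Charges are only bookkeeping.

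Sections 4 and 5 define learners $\mathsf F$, $\mathsf V(y^0,\lambda)$ and $\mathsf R$.

> **Algorithm 1.**
> 1. Keep one copy each of $\mathsf F$, $\mathsf R$, and $\mathsf V_i=\mathsf V(2\cdot\mathbf 1,2^{1-i})$ for $i\ge1$.
> 2. The learners $\mathsf F$ and $\mathsf R$ bid their $\bar P$, and $\mathsf V_i$ bids $i^2\bar P$.
> 3. Give each round to a lowest bidder. Only that learner observes the loss and updates.

The initial bids tend to infinity with $i$, so each round involves finitely many learners.

**Proposition 1.** In every environment, with $\bar P$ evaluated after round $T$,
$$\operatorname{Reg}_T\le72m+1600\min\Big\{\mathbb E\bar P_{\mathsf F},\ \mathbb E\bar P_{\mathsf R},\ \inf_i i^2\,\mathbb E\bar P_{\mathsf V_i}\Big\}.$$

*Proof.* Fix a comparator arm. Lemmas 5, 7 and 9 bound the expected regret on each learner's rounds, for any predictable assignment of rounds. Together they give $72m+400\,\mathbb E\sum P$, where the sum is over learners.

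Let $B$ be the lowest bid after round $T$. Bids never decrease, so every winning bid was at most $B$. Considering each learner's last round gives $P_{\mathsf F},P_{\mathsf R}\le B$ and $P_{\mathsf V_i}\le B/i^2$. Hence $\sum P\le4B$. ∎

## 4 Adversarial and Self-bounding Regimes

### 4.1 Algorithm

The learner $\mathsf F$ computes an FTRL distribution $q$. It then samples from a more informative distribution with the same mean feature, and therefore the same expected loss.

**Lemma 3.** Let $q$ be fully supported and $x=1-\|q\|_\infty$. There are an arm $u$ and a distribution $\pi(q)\ge q/2$ such that $\phi(\pi(q))=\phi(q)$, $q_a\le x$ for $a\ne u$, and
$$\sum_aq_a\|\phi_a-\phi_u\|_{\pi(q)}^\varepsilon\le8\Gamma^\varepsilon x^{2-\varepsilon}.$$

Given this arm $u$ and a threshold $s\ge2$, define bonuses and shifted estimates by
$$b_a=\min\{\|\phi_a-\phi_u\|_{p_t}^\varepsilon s^{1-\varepsilon},2\},\qquad z_a=\widehat Z_t(\phi_a-\phi_u,s)\mathbf 1\{b_a<2\}-2b_a.\tag{2}$$

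> **Learner $\mathsf F$.** Set $\alpha=1-1/m$, $H(q)=(\sum_aq_a^\alpha-1)/\alpha$, $\beta_0=12m$ and $L_0=0$. In its $k$-th round:
> 1. Let $q(\beta)$ be the distribution maximizing $\beta H(q)-\langle q,L_{k-1}\rangle$, and let $x(\beta)=1-\|q(\beta)\|_\infty$.
> 2. Let $\beta_k$ be the least $\beta>\beta_{k-1}$ with
> $$(\beta-\beta_{k-1})x(\beta)^\alpha=(D/\beta)^{\varepsilon-1}x(\beta)^{1-\alpha(\varepsilon-1)}.\tag{3}$$
> Quote the common value $\gamma_k$. Write $q_k=q(\beta_k)$ and $x_k=x(\beta_k)$.
> 3. Sample from $\pi(q_k)$. Form $z_k$ by (2) with $s_k=\beta_kx_k^{-1/m}/(6m)$, and set $L_k=L_{k-1}+z_k$.

Equation (3) has a solution by continuity. Its left side is smaller at $\beta_{k-1}$ and larger as $\beta\to\infty$.

### 4.2 Analysis

**Theorem 1.** Algorithm 1 satisfies the following for every $T$.

(a) In the adversarial regime, $\operatorname{Reg}_T=O(\Gamma m^{1/r}T^{1/\varepsilon})$.

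(b) Under a $(\Delta,C,T)$ self-bounding constraint,
$$\operatorname{Reg}_T\lesssim J+J^{1/r}C^{1/\varepsilon},\qquad\text{where } J=J_0\log_+\frac{T\Delta_{\min}}{J_0+C},\quad J_0=m\Gamma^r\Delta_{\min}^{1-r}.$$

The proof is in Appendix A. By Lemma 1, Theorem 1 recovers the rates in Corollary 1 of Zhao, Ito and Li (2025). It improves them polynomially in $d$ whenever $K$ is polynomially smaller than $d^{r/2}$.

It also removes their additive term. In their notation this term contains $\beta_1h_1+\bar\beta\bar h$, which under the tuning of that corollary is at least of order $\beta_1+K\beta_1^{1-\varepsilon}\ge K^{1/\varepsilon}$.

## 5 Stochastic and Corrupted Regimes

### 5.1 Algorithm

The learner $\mathsf V(y^0,\lambda)$, with $\lambda\in(0,1]$, keeps a stack of *nodes* whose root is $y^0$. A node is a vector $y$ whose smallest coordinate $\delta$ is one of the $\delta_j$. It represents the guess $y\approx\Delta+\delta$. Let $\delta^0=\min y^0$, and set
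$$A=8^{r+2},\qquad \kappa=\frac1{44A},\qquad h=\log(16A^3K),\qquad M=2h(3/\kappa)^r\lesssim m.$$

For a node $y$, choose a feasible $N$ with $\langle N,y\rangle\le2c(y)$. The vector $\delta N/(2c(y))$ has mass at most one. Complete it to a distribution $\pi$ by adding mass to an arm minimizing $y$. Then $\langle\pi,y\rangle\le2\delta$. Define
$$n(y)=\lceil M\lambda^{-r-1}c(y)/\delta\rceil,\qquad W(y)=n(y)\delta,\qquad \mathcal H=\{a:\kappa y_a\le\delta\}.$$

> **Learner $\mathsf V(y^0,\lambda)$.** Repeatedly run the following *trial* at the top node $y$, with $n=n(y)$ and $W=W(y)$. Quote $\lambda W$ for its first round and zero for the others.
> 1. For at most $n$ rounds, sample from $p_t=(1-\lambda)q_t+\lambda\pi$. Keep the running sums $S_a$ of
> $$\hat g_{t,a}=\widehat Z_t\big(\phi_a-\phi(\pi),\ \kappa\lambda ny_a/h\big).$$
> Here $q_t$ is the arm distribution given by a fresh run of exponential weights with rate $h/(\lambda W)$. The experts are the arms $a\in\mathcal H$, with losses $\hat g_{t,a}$, and the distribution $\pi$, with loss zero.
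> 2. The trial fails immediately if some $S_a<-4W-5\kappa ny_a$.
> 3. Otherwise, after $n$ rounds, put $y'=(S-\min S)/n+\delta/2$. The trial passes if
> $$y/8\le y'\le8y\qquad\text{and}\qquad \frac{\rho(y')}{\delta/2}\ge\frac{\rho(y^0)}{4\delta^0},\tag{4}$$
> and fails otherwise.
> 4. On a pass, push $y'$. On a failure, pop $y$ unless it is the root.

Corruption is most harmful at nodes that have not yet separated the best arm from the rest. The third learner skips those nodes by means of a warm-up.

Let $\pi_0$ be the average of a G-optimal design and the uniform distribution. Then $\|\phi_a\|_{\pi_0}\le\sqrt{2d}$ for all $a$ (see Appendix D).

> **Learner $\mathsf R$.** Run *attempts* $j=2,3,\dots$, with $\delta=\delta_j$, $n=\lceil2D\delta^{-r}\rceil$ and $B=B_j=n\delta$. Quote $B$ for the first round of an attempt and zero for the others.
> 1. For $n$ rounds, sample from $(1-\delta)\pi(q_t)+\delta\pi_0$. Here $q_t$ is given by a fresh run of exponential weights with rate $1/(3s)$ on the estimates (2), where $s=B/m$.
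> 2. Put $h'=\log(2K/\delta)$ and $\zeta=\sqrt{2d}(h'/B)^{1/r}$. Average $\widehat Z_t(\phi_a,n\zeta/h')$ over these rounds and project onto $[-1,1]$ to obtain $\hat f_a$. Let $\hat\Delta=\hat f-\min\hat f$.
> 3. If more than one arm has $\hat\Delta_a<16\zeta$, end the attempt. Otherwise run a fresh copy of $\mathsf V(\hat\Delta+\delta,1)$, and end the attempt as soon as that copy has $\bar P>B$.

### 5.2 Analysis

**Theorem 2.** For every $T$ and every $C$-corruption of $f$, Algorithm 1 satisfies the following.

(a) With no assumption on the gaps,
$$\operatorname{Reg}_T\lesssim\iota_T+\iota_T^{\frac1{r+1}}C^{\frac r{r+1}}\log^2(2+C/\iota_T).$$

(b) If $\Delta_{\min}>0$, then
$$\operatorname{Reg}_T\lesssim\iota_T+\Gamma m^{1/r}(C/\Delta_{\min})^{1/\varepsilon}+\Xi,\qquad\text{where }\Xi=(\sqrt d/\Delta_{\min})^r\log(2K/\Delta_{\min}).$$

The proof is in Appendix B. An allocation that is feasible for $\Delta$ is feasible for each $\Delta+\delta_j$. Summing over $j$ gives the following.

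**Corollary 1.** If $\Delta_{\min}>0$ and $N$ is feasible for $\Delta$, then
$$\iota_T\le m\big(\langle N,\Delta\rangle(2+\log_2T)+4\|N\|_1\big).$$
In particular, on a stochastic instance, $\limsup_T\operatorname{Reg}_T/\log T\lesssim c(\Delta)\log K$.

At $\varepsilon=2$, Theorem 2(b) gives $c(\Delta)\log K\log T+\sqrt{Cd\log K/\Delta_{\min}}$, up to a constant factor and a remainder independent of $T$ and $C$. This lowers the exponent $129/256$ of Zhao and Tan (2026) to the exponent $1/2$ of their lower bound.

The gain over bounds based on $\Delta_{\min}$ can be polynomial in $T$. Consider the example of Lattimore and Szepesvári (2017), with features $(1,0)$, $(0,1)$, $(1-\xi,2\xi)$ and $\theta=(-1,0)$. The allocation $N=(3^r,3^r,1)$ is feasible for every $\xi\in(0,1/2]$. Hence $\operatorname{Reg}_T\lesssim\log(2T)$, uniformly in $\xi$. At $\xi=T^{-1/r}$, the guarantee of Zhao, Ito and Li is of order $T^{1/\varepsilon}$.

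## 6 Lower Bounds

**Theorem 3.** The following hold even for algorithms that know $T$.

(a) For every arm set and all sufficiently large $T$, every algorithm has $\operatorname{Reg}_T\gtrsim\Gamma T^{1/\varepsilon}$ on some stochastic instance. The means of these instances tend to zero as $T\to\infty$.

(b) Fix $\gamma<1$. Suppose that, for all large $T$, an algorithm has regret at most $T^\gamma$ on all stochastic instances. Consider any stochastic instance with a unique optimal arm, gaps at most $1/20$, and $\mathbb E|\ell_a|^\varepsilon\le2^{-\varepsilon}$ for all $a$. On this instance,
$$\liminf_{T\to\infty}\frac{\operatorname{Reg}_T}{\log T}\ge\frac{1-\gamma}{2^{2r+1}}\,c(\Delta).$$

(c) Let $\varepsilon<2$, and let $k$ be sufficiently large. There is an arm set with $d=k+1$ and $K=k^2+2k$ with the following property. For all integers $C\in[k,k^{r-1}]$ and $T\ge C$, every algorithm has
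$$\operatorname{Reg}_T\gtrsim k^{\frac1{r+1}}C^{\frac r{r+1}}$$
on a $C$-corruption of some $f$ with $\iota_T\lesssim k\log k\log T$.

The proof is in Appendix C. The conditions in (b) leave room for alternative instances within the moment constraint.

Taking $T=C=\lfloor k^{r-1}\rfloor$ in (c) shows that the exponent $r/(r+1)$ in Theorem 2(a) cannot be lowered, even at the price of polylogarithmic factors. In particular, one cannot replace $J$ by $\iota_T$ in Theorem 1(b).

For $f\ne0$, large $C$, and $T=\lfloor C/(2\|f\|_\infty)\rfloor$, the instances in (a) are $C$-corruptions of $f$. Thus the corruption term in Theorem 2(b) is tight up to $m^{1/r}$ whenever $\|f\|_\infty\lesssim\Delta_{\min}$.

## 7 Conclusions and Future Works

One algorithm can adapt to the arm set in the adversarial regime and to the instance in the stochastic regime, under the moment condition alone. Its regret under corruption is sublinear in $C$, with exponents that cannot be improved in the senses described in Section 6.

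Several limitations remain. The upper and lower bounds differ by logarithmic factors. The constants in Theorem 2 grow quickly as $\varepsilon\to1$. The algorithm is not purely FTRL, it needs $\varepsilon$ and $\sigma$, and we make no claim about its running time.

## Appendix A. Omitted Proofs in Section 4

Throughout Appendices A and B, a learner receives an arbitrary predictable subset of the $T$ rounds. Its *regret against $a$* is the expected sum of $f_{t,a_t}-f_{t,a}$ over those rounds. Put $U=D^{1/r}T^{1/\varepsilon}$.

**Proof of Theorem 1.** Proposition 1 and Lemma 6 give $\operatorname{Reg}_T=O(m+U)$. Since $D\ge m$, we have $m\le U$ when $T\ge m$. Otherwise $\operatorname{Reg}_T\le2T\le2U$. This proves (a).

For (b), we may assume $\operatorname{Reg}_T\ge0$. Let $a^*$ be the arm with $\Delta_{a^*}=0$. Since $\pi(q_k)\ge q_k/2$ and $1-q_{k,a^*}\ge x_k$,
$$\tfrac12\Delta_{\min}\,\mathbb E\sum_kx_k\le\mathbb E\sum_t\Delta_{a_t}\le\operatorname{Reg}_T+C.$$
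Apply Lemma 6 with $B=J_0^{1/r}(J_0+C)^{1/\varepsilon}$, so that $(U/B)^\varepsilon=T\Delta_{\min}/(J_0+C)$. Note that $m+D^{1/r}\lesssim J_0$. Proposition 1 and Jensen's inequality give
$$\operatorname{Reg}_T\lesssim J+J^{1/r}C^{1/\varepsilon}+J^{1/r}\operatorname{Reg}_T^{1/\varepsilon}.$$
Young's inequality absorbs the last term. ∎

### A.1 The Design and the Estimator

**Proof of Lemma 3.** If $x\le1/2$, let $u$ maximize $q$ and put $\chi=2x$. Write $q=(1-\chi)e_u+\chi\tilde q$, so that $\tilde q_u=1/2$. If $x>1/2$, put $\chi=1$ and $\tilde q=q$.

Choose $\tilde\pi$ with $\phi(\tilde\pi)=\phi(\tilde q)$ and $V(\tilde q,\tilde\pi)\le2\Gamma^\varepsilon$. Then
$$\sum_a\tilde q_a\|\phi_a-\phi_u\|_{\tilde\pi}^\varepsilon\le4\Gamma^\varepsilon.$$
In the first case this follows from $\tilde q_u=1/2$. In the second it holds for some $u$, by averaging. In both cases $q_a\le x$ for $a\ne u$.

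Take $\pi(q)=\frac12\big(q+(1-\chi)e_u+\chi\tilde\pi\big)$. It has mean feature $\phi(q)$ and dominates $\chi\tilde\pi/2$. The sum in the lemma is therefore at most $\chi(2/\chi)^{\varepsilon-1}\cdot4\Gamma^\varepsilon\le8\Gamma^\varepsilon x^{2-\varepsilon}$. ∎

**Lemma 4.** Let $g_a=f_{t,a}-f_{t,u}$. The estimates (2) satisfy $z_u=0$, $|z_a|\le3s$, and
$$g_a-3b_a\le\mathbb E_tz_a\le g_a,\qquad \mathbb E_tz_a^2\le10sb_a,\qquad \mathbb E_te^{(z_a-g_a)/(2s)}\le1.$$

*Proof.* Let $\hat g=z_a+2b_a$. Then $|\hat g|\le s$, $|\mathbb E_t\hat g-g_a|\le b_a$, and $\mathbb E_t\hat g^2\le sb_a$. This follows from Lemma 2 if $b_a<2$, and from $|g_a|\le2$ otherwise. Since $b_a\le s$, all claims but the last follow.

For the last, $e^v\le1+v+v^2$ on $[-1,1]$ gives $\mathbb E_te^{(\hat g-\mathbb E_t\hat g)/(2s)}\le e^{b_a/(4s)}$. Combine this with $\mathbb E_tz_a-g_a\le-b_a$. ∎

### A.2 Bounding the Regret and Charges of $\mathsf F$

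**Lemma 5.** The regret of $\mathsf F$ against any arm is at most $72m+390\,\mathbb EP$.

*Proof.* Let $\Psi_\beta(L)=\max_q\{\beta H(q)-\langle q,L\rangle\}$, so that $\Psi_\beta(L)\ge-L_a$. Hölder's inequality gives
$$H(q)\le2K^{1/m}(1-\|q\|_\infty)^\alpha\le6(1-\|q\|_\infty)^\alpha.$$
Hence $\Psi_{\beta_0}(0)\le72m$ and $\Psi_{\beta_k}(L_{k-1})\le\Psi_{\beta_{k-1}}(L_{k-1})+6\gamma_k$.

Fix $k$ and omit it from the notation. Optimality gives a scalar $\mu$ with $X_a:=L_{k-1,a}+\mu=\beta q_a^{-1/m}$. Define
$$\psi(X)=\sup_{v\ge0}\{\beta v^\alpha/\alpha-vX\}=\frac{\beta^mX^{1-m}}{m-1}.$$
Then $\Psi_\beta(L_{k-1}+z)\le\mu-\beta/\alpha+\sum_a\psi(X_a+z_a)$, with equality at $z=0$.

For $a\ne u$ we have $X_a\ge6ms$, and so $|z_a|\le X_a/(2m)$. Also $\psi'(X_a)=-q_a$. Since $(1-1/(2m))^{m+1}\ge1/4$, we have $\psi''\le4mq_a/X_a\le q_a/s$ between $X_a$ and $X_a+z_a$. As $z_u=0$, Taylor's theorem gives
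$$\Psi_\beta(L_k)-\Psi_\beta(L_{k-1})\le-\langle q,z\rangle+\langle q,z^2\rangle/(2s).$$

Summing over rounds,
$$\sum_k\big(\langle q_k,z_k\rangle-z_{k,a}\big)\le72m+\sum_k\Big(6\gamma_k+\frac{\langle q_k,z_k^2\rangle}{2s_k}\Big).$$
By Lemma 4, the regret is at most $72m+\mathbb E\sum_k(6\gamma_k+8\langle q_k,b_k\rangle)$. Finally, Lemma 3 and (3) give $\langle q_k,b_k\rangle\le8\Gamma^\varepsilon x_k^{2-\varepsilon}s_k^{1-\varepsilon}\le48\gamma_k$. ∎

**Lemma 6.** For $\mathsf F$, we have $\bar P\le3U$. For every $B>0$, summing over the rounds it played,
$$\bar P\le D^{1/r}+2B+\big(2rD\log_+(U/B)\big)^{1/r}\Big(\sum_kx_k\Big)^{1/\varepsilon}.$$

*Proof.* Equation (3) gives $\gamma_k\le\beta_k-\beta_{k-1}$ and $\gamma_k\le(D/\beta_k)^{\varepsilon-1}$. Multiplying its right side by the $(\varepsilon-1)$-th power of its left side gives
$$\gamma_k=\big(D(1-\beta_{k-1}/\beta_k)\big)^{1/r}x_k^{1/\varepsilon}.$$
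In particular, the current quote is at most $D^{1/r}\le U$.

Let $B\le U$ and $B'=B(U/B)^r$. The rounds with $\beta_k\le B$ contribute at most $B$. Those with $\beta_k>B'$ contribute at most $T(D/B')^{\varepsilon-1}=B$. Taking $B=U$ shows $P\le2U$, which also settles the case $B>U$.

On the remaining rounds, $\sum(1-\beta_{k-1}/\beta_k)\le1+\log(B'/B)\le2r\log_+(U/B)$. Hölder's inequality finishes the proof. ∎

## Appendix B. Omitted Proofs in Section 5

Call a node $y$ with minimum $\delta$ *accurate* if $(\Delta+\delta)/2\le y\le2(\Delta+\delta)$.

**Proof of Theorem 2.** The root $2\cdot\mathbf 1$ is accurate. By Proposition 1 and Lemma 8, for every $i\ge1$ and $\lambda=2^{1-i}$,
$$\operatorname{Reg}_T\lesssim i^2(\lambda^{-r}\iota_T+\lambda C).$$
For (a), take the largest such $\lambda$ not exceeding $\min\{1,(\iota_T/C)^{1/(r+1)}\}$. Part (b) follows from Proposition 1 and Lemma 10. ∎

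We record two facts about trials. First, feasibility gives $\|\phi_a-\phi(\pi)\|_N\le y_a+\langle\pi,y\rangle\le3y_a$. Also $p_t\ge M\lambda^{-r}N/(2n)$. Hence
$$\|\phi_a-\phi(\pi)\|_{p_t}\le\kappa\lambda y_a(n/h)^{1/r}.\tag{5}$$
Thus Lemma 2 applies, with $\zeta=\kappa\lambda y_a$, to $\hat g_{t,a}$ as an estimate of $g_{t,a}=f_{t,a}-\langle\pi,f_t\rangle$.

Second, if a trial at $y$ pushes $y'$, then (4) and Lemma 1(2) give
$$n(y')\le An(y),\qquad W(y)/A\le W(y')\le AW(y).\tag{6}$$

### B.1 Bounding the Regret of $\mathsf V$

**Lemma 7.** In every environment, the regret of $\mathsf V(y^0,\lambda)$ against $a$ is at most
$$\Big(14+\frac{y_a^0-\delta^0}{2\lambda\delta^0}\Big)\mathbb EP.$$
For $\mathsf V_i$, this is $14\,\mathbb EP$.

*Proof.* The conditional regret of a round is $(1-\lambda)\langle q_t,g_t\rangle-g_{t,a}$. For each started trial, evaluate $S$ at its last played round, and let $S_*=\min\{0,\min_{b\in\mathcal H}S_b\}$.

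By (5), each expert's estimate has magnitude at most $\lambda W/h$, bias at most $\lambda\delta$, and second moment at most $\lambda^2\delta W/h$. Apply the exponential-weights inequality (9), using $h\ge\log(K+1)$. The regret is at most $\mathbb E\sum_{\text{trials}}R_a$, where
$$R_a=(1-\lambda)S_*-S_a+3\lambda W+\kappa\lambda ny_a.$$
Step 2 and the clipping ensure $S_b\ge-4W-6\kappa ny_b$ for all $b$. In particular $S_*\ge-10W$, so
$$R_a\le13\lambda W+S_*-S_a+\kappa\lambda ny_a.$$

*Failed or unfinished trials.* If $a\in\mathcal H$, then $S_*\le S_a$ and $R_a\le14\lambda W$. Otherwise $W<\kappa ny_a$, and we use $S_*\le0$. In both cases,
$$R_a\le14\lambda W+11\kappa ny_a\mathbf 1\{\kappa y_a>\delta\}.\tag{7}$$

*Passed trials.* An arm $u$ minimizing $S$ has $y_u\le8y'_u=4\delta$, so $u\in\mathcal H$. Thus $S_*-S_a\le-n(y'_a-\delta/2)$. Using $y_a\le8(y'_a-\delta/2)+4\delta$, we get
$$R_a\le14\lambda W-\tfrac n2(y'_a-\delta/2).\tag{8}$$

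*Matching.* Each pushed node $y'$ has at most one failed or unfinished trial. Match it with the passed trial that pushed $y'$. If the indicator in (7) equals one at $y'$, then $y'_a-\delta/2\ge y'_a/2$. By (6), the last term of (7) is then at most $11\kappa Any'_a=ny'_a/4$, where $n$ is the length of the passed trial. The negative term of (8) cancels it.

Only trials at the root remain unmatched. Their values of $n$ sum to at most $P/(\lambda\delta^0)$. Moreover, $11\kappa y_a^0\mathbf 1\{\kappa y_a^0>\delta^0\}\le(y_a^0-\delta^0)/2$. Since $\sum\lambda W=P$, the lemma follows. ∎

### B.2 Bounding the Charges of $\mathsf V$

**Lemma 8.** In a $C$-corruption of $f$, if $y^0$ is accurate and $\delta^0\ge1/T$, then
$$\mathbb E\bar P\lesssim\lambda^{-r}\iota_T+\lambda C\delta^0/\rho(y^0).$$

*Proof.* **Clean trials.** Call a trial *noisy* if the concentration bound of Lemma 2 fails for some arm. Given the past, this has probability at most $2Ke^{-h}=1/(8A^3)$. Call it *corrupted* if the sum of $\|f_t-f\|_\infty$ over its rounds exceeds $\kappa n\rho(y)/4$. A trial that is neither is *clean*.

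For every arm, $1-\pi_a\le2y_a/\rho(y)$. This is trivial unless $a$ is the unique minimizer of $y$, and then it follows from $\langle\pi,y\rangle\le2\delta$. Corruption therefore changes $g_{t,a}$ by at most $4y_a\|f_t-f\|_\infty/\rho(y)$. After any number $k$ of rounds of a clean trial,
$$|S_a-k(\Delta_a-\langle\pi,\Delta\rangle)|\le5\kappa ny_a.$$
If such a trial reaches Step 3, then with $\delta'=\delta/2$,
$$y'=\Delta+\delta'+e-\mu,\qquad |e_a|\le5\kappa y_a,\qquad \mu=\min_b(\Delta_b+e_b).$$
Let $a^*$ be an optimal arm for $f$. Then $\mu\le e_{a^*}$.

**A completed clean trial at an accurate node passes.** Here $\langle\pi,\Delta\rangle\le4\delta$, so Step 2 never triggers. Since $|e_a|\le10\kappa(\Delta_a+\delta)$, we have $|\mu|\le10\kappa\delta$. Thus
$$|y'_a-\Delta_a-\delta'|\le40\kappa(\Delta_a+\delta'),$$
and $y'$ is accurate. Accuracy of $y$ and $y'$ gives the first condition in (4). The second follows from
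$$\frac{\rho(y')}{\delta'}\ge\frac{\rho(\Delta)+\delta'}{2\delta'}\ge\frac{\rho(\Delta)+\delta^0}{2\delta^0}\ge\frac{\rho(y^0)}{4\delta^0}.$$

**A clean trial that passes pushes an accurate node.** By (4), $|e_a|\le40\kappa y'_a$. An arm $u$ attaining $\mu$ has $y'_u=\delta'$, so $\mu\ge e_u\ge-40\kappa\delta'$. Then
$$y'_{a^*}\le(1+40\kappa)\delta'+40\kappa y'_{a^*},$$
which gives $y'_{a^*}\le2\delta'$ and $|\mu|\le80\kappa\delta'$. Hence $|y'_a-\Delta_a-\delta'|\le120\kappa y'_a\le y'_a/2$, so $y'$ is accurate.

**A progress measure.** Let $\Phi$ be the sum of $\pm W(y)$ over the non-root nodes on the stack, with a plus sign exactly for the accurate ones.

A completed clean trial either pushes an accurate node or pops an inaccurate one. By (6), it increases $\Phi$ by at least $W/A$. Any other completed trial decreases $\Phi$ by at most $AW$.

Let $\Sigma$ be the sum of $W$ over completed trials, and $\Sigma'$ the part from trials that are not clean. Then $\Sigma\le A\Phi+2A^2\Sigma'$. The top node is the root or was pushed by a completed trial, so
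$$\bar P/\lambda=\Sigma+W(\text{top node})\le W(y^0)+2A\Sigma\le W(y^0)+2A^2\Phi+4A^3\Sigma'.$$

Noisy trials contribute at most $\mathbb E[\bar P/\lambda]/(8A^3)$ to $\mathbb E\Sigma'$. By (4), every node satisfies $\delta/\rho(y)\le4\delta^0/\rho(y^0)$. Corrupted trials therefore contribute at most $16C\delta^0/(\kappa\rho(y^0))$. Since $\bar P$ is bounded for fixed $T$ by (6), we may rearrange to get
$$\mathbb E\bar P\lesssim\lambda\big(W(y^0)+\mathbb E\Phi\big)+\lambda C\delta^0/\rho(y^0).$$

**Bounding the progress.** The stack has at most one node with minimum $\delta_j$. If that node is accurate, then
$$\lambda W\le2^{r+1}M\lambda^{-r}c(\Delta+\delta_j)+\delta_j.$$
A non-root node also has $W\le AT\delta_j$, because its parent completed a full trial. Use the first bound when $\delta_j\ge1/T$ and the second otherwise. This gives $\lambda(W(y^0)+\Phi)\lesssim\lambda^{-r}\iota_T$. ∎

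### B.3 Bounding the Regret and Charges of $\mathsf R$

Fix an attempt and condition on the past at its start. Let $F$ be the sum of $f_t$ over the warm-up rounds played.

Since $\|\phi_a\|_{p_t}\le\sqrt{2d}\,\delta^{-1/r}=\zeta(n/h')^{1/r}$, Lemma 2 applies. It gives an event $\mathcal E$ of probability at least $1-\delta$ on which a completed warm-up satisfies $\|\hat f-F/n\|_\infty\le4\zeta$.

**Lemma 9.** In every environment, the regret of $\mathsf R$ against any arm is at most $125\,\mathbb EP$.

*Proof.* It suffices to bound the regret of one attempt by $125B$. We have $s\ge2$ and $p_t\ge\pi(q_t)/2$. Lemma 3 gives
$$\langle q_t,b_t\rangle\le16(D/B)^{\varepsilon-1}\le16\delta.$$
With $g_t$ as in Lemma 4, the last inequality of that lemma and Jensen's inequality give $\mathbb E\max_b\sum_t(z_{t,b}-g_{t,b})\le2sm$.

Combine this with (9) and the other bounds of Lemma 4. Mixing in $\pi_0$ costs at most $2B$, so
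$$\mathbb E\Big[\sum_t\langle p_t,f_t\rangle-\min F\Big]\le5sm+\big(3+\tfrac{10}3\big)16B+2B\le110B.$$
The warm-up regret against $a$ is thus at most $110B-\mathbb E[F_a-\min F]$.

If $\mathsf V$ is started, Lemma 7 bounds its conditional regret by $14B+n\hat\Delta_a/2$. In that case either $\hat\Delta_a=0$ or $\hat\Delta_a\ge16\zeta$. On $\mathcal E$, both possibilities give $F_a-\min F\ge n\hat\Delta_a/2$. The complement of $\mathcal E$ contributes at most $\delta n=B$, since $\hat\Delta_a\le2$. The total is at most $125B$. ∎

**Lemma 10.** In a $C$-corruption of $f$ with $\Delta_{\min}>0$,
$$\mathbb E\bar P_{\mathsf R}\lesssim B^*:=\iota_T+D^{1/r}(C/\Delta_{\min})^{1/\varepsilon}+\Xi.$$

*Proof.* We use the following elementary bounds:
$$2D\delta^{1-r}\le B\le3D\delta^{1-r},\qquad 1/\delta\le B\le(3D)^{1/r}n^{1/\varepsilon},\qquad D\lesssim\Xi.$$
Suppose $B\ge c_1B^*$, where $c_1$ depends only on $\varepsilon$. By taking $c_1$ large, we can make each of
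$$\delta,\qquad \iota_T/B,\qquad C/(n\Delta_{\min}),\qquad \zeta/\Delta_{\min}$$
smaller than any prescribed constant depending on $\varepsilon$. For the last quantity, use $h'\le\log(2KB)$ and $B\ge c_1\Xi$.

In particular, arrange $\zeta\le\Delta_{\min}/32$ and $C/n\le\Delta_{\min}/8$. On $\mathcal E$, a completed warm-up then has $\|\hat f-f\|_\infty\le\Delta_{\min}/4$. Consequently $\mathsf V$ is started with an accurate root satisfying $\rho(y^0)\ge\Delta_{\min}/2$. Also $1/\delta\le n\le T$.

By Lemma 8, the conditional expectation of that copy's $\bar P$ is $\lesssim\iota_T+BC/(n\Delta_{\min})$. For large $c_1$, Markov's inequality shows that the attempt ends by round $T$ with conditional probability at most $2^{-r}$. This includes the probability that $\mathcal E$ fails.

Let $j_0$ be the first index with $B_{j_0}\ge c_1B^*$. Since $B_j\asymp D2^{j(r-1)}$,
$$\mathbb E\bar P_{\mathsf R}\le\sum_{j\le j_0}B_j+\sum_{i\ge1}2^{-ri}B_{j_0+i}\lesssim B^*.\qquad∎$$

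## Appendix C. Omitted Proofs in Section 6

Let $\Lambda=\sup_{f\in\mathcal L}c(\Delta(f)+1)$ and $\kappa_0=4^{-r-2}$. By Lemma 1, $2^{-r}\le\Lambda\le K$. The proofs use Lemmas 11–13 below.

**Proof of Theorem 3(a).** Fix $f^0\in\mathcal L$ with $c(\Delta(f^0)+1)\ge\Lambda/2$. Put $\delta=(\kappa_0\Lambda/T)^{1/r}$, $f=\delta f^0$ and $y=\Delta(f)+\delta$. Then $c(y)\ge T\delta/(2\kappa_0)$.

Run the algorithm on the deterministic losses $f$, and let $N$ be its expected pull counts. By Lemma 13, it suffices to find an instance with regret at least $T\delta/4$. We may therefore assume $\langle N,y\rangle<2T\delta$.

Lemma 12 gives $g$ with $\sum_aN_a|g_a|^r\le4\kappa_0$. Both $\|f\|_\infty$ and $\|g\|_\infty$ tend to zero as $T\to\infty$, uniformly over algorithms.

Let $\mu$ be a median of $g$ under the distribution $N/T$. One arm $b$ of the tight pair in Lemma 12 has $|g_b-\mu|\ge y_b$. Changing signs if necessary, assume $g_b\le\mu-y_b$. Under the means $f+g$, every arm with $g_a\ge\mu$ has gap at least $\delta$. Under $f$, these arms receive at least $T/2$ expected pulls.

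For large $T$, Lemma 11 realizes $f+g$ with total divergence at most $2^{r+3}\kappa_0\le1/8$. By Pinsker's inequality, the same arms receive at least $T/4$ expected pulls under $f+g$. ∎

**Proof of Theorem 3(b).** Apply Lemma 12 to the expected pull counts, with $y=\Delta$ and $R=\operatorname{Reg}_T+1$. The triangle inequality through the optimal arm $a^*$ shows that some $b\ne a^*$ has $|g_b-g_{a^*}|=\Delta_b$. Choose the sign of $g$ so that $g_b-g_{a^*}=-\Delta_b$.

Since $R=o(T)$, we have $\|2g\|_\infty\le1/5+o(1)$. For large $T$, Lemma 11 realizes $f+2g$ with total divergence at most $2^{2r+1}R/c(\Delta)$. In that instance, $a^*$ has gap at least $\Delta_{\min}$.

Apply the Bretagnolle–Huber inequality to the event that $a^*$ is pulled at most $T/2$ times. This gives
$$4T^{\gamma-1}/\Delta_{\min}\ge\tfrac12\exp\big(-2^{2r+1}R/c(\Delta)\big).$$
Take logarithms and let $T\to\infty$. ∎

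**Proof of Theorem 3(c).** *The arm set.* Put $\mu=\sqrt{10\log k/k}$. Hoeffding's inequality and a union bound give $\xi_1,\dots,\xi_{k^2}\in\{\pm1\}^k$ with $|\langle\xi_b,\xi_{b'}\rangle|\le\mu k$ for $b\ne b'$. The arms are the *candidates* $(k^{-1/\varepsilon}\xi_b,0)$ and the *probes* $(\pm e_i,1)$.

For $\delta\in[0,1/4]$, let $f^{b,\delta}$ be the mean vector of $\theta=(-\delta k^{-1/r}\xi_b,1/4)$. Candidate $b$ is optimal, with mean $-\delta$. For large $k$, the other candidates have gaps at least $\delta/2$, and the probes have gaps at least $1/4$.

*The uncorrupted instances are easy.* Give weight $16^r$ to each probe and $k^{-2}$ to each candidate. A candidate is a combination of the $2k$ probes with coefficients $\pm k^{-1/\varepsilon}/2$. By (1), every feature has norm at most $1/16$. This allocation is therefore feasible for $\Delta(f^{b,1/4})$, and Corollary 1 gives $\iota_T\lesssim k\log k\log T$.

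*The corruption.* Let $\delta=(\kappa_0k/C)^{1/(r+1)}\le1/4$. In environment $b$, the first $C$ rounds have means $f^{b,\delta}$. Their distributions come from Lemma 11 applied to the deterministic losses $f^{b,0}$, which do not depend on $b$. Later rounds have the deterministic losses $f^{b,1/4}$. This is a $C$-corruption of $f^{b,1/4}$, and $b$ is optimal in every round.

Since $C\le k^{r-1}$, we have $\delta\gtrsim k^{-(r-2)/(r+1)}$. As $r>2$, this exponent satisfies $(r-2)/(r+1)<\min\{1,r/2-1\}$. For large $k$, it follows that
$$k^{-2}+\mu^r\le\delta/k,\qquad C\delta\ge1.$$

*The change of measure.* Stop after round $C$, or earlier if the number of probe pulls reaches $C\delta$. Let $E_b$ be the event that this number reaches $C\delta$, or that $b$ is pulled at most $C/2$ times in the first $C$ rounds. The stopped history determines $E_b$. On $E_b$, the gaps of the arms played sum to at least $C\delta/4$. On any history, $E_b$ fails for at most one $b$.

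Compare the stopped history under $f^{b,0}$ with that under environment $b$. Averaged over $b$, the divergence is at most
$$2^{r+1}\delta^r\Big(\frac{C\delta+1}k+C(k^{-2}+\mu^r)\Big)\le6\cdot2^r\kappa_0\le\frac18.$$
By the inequalities of Pinsker and Jensen, the probability of $E_b$ in environment $b$ averages at least $1-k^{-2}-1/4\ge1/2$. Some environment therefore has regret at least $C\delta/8$. ∎

### C.1 Alternative Instances

**Lemma 11.** Let a stochastic instance have means $f$ and $\mathbb E|\ell_a|^\varepsilon\le2^{-\varepsilon}$. For $g\in\mathcal L$ with $\|g\|_\infty\le1/4$, there is an admissible instance with means $f+g$. The divergence from the old to the new distribution of arm $a$ is at most $2^{r+1}|g_a|^r$.

*Proof.* If $g_a\ne0$, independently add $g_a/\eta$ to the loss with probability $\eta=(2|g_a|)^r\le1/4$. The added variable has mean $g_a$ and $L_\varepsilon$ norm $1/2$. The moment condition holds by Minkowski's inequality. The new distribution dominates $1-\eta$ times the old one, so the divergence is at most $-\log(1-\eta)\le2\eta$. ∎

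**Lemma 12.** Let $y\ge0$ have at most one zero. Let $N\ge0$ satisfy $\|N\|_1=T$ and $\langle N,y\rangle<R$. There is $g\in\mathcal L$ with $|g_a-g_b|\le y_a+y_b$ for all $a\ne b$, with equality for some pair, such that
$$\sum_aN_a|g_a|^r\le\frac R{c(y)},\qquad \|g\|_\infty\le2\|y\|_\infty+\Big(\frac R{Tc(y)}\Big)^{1/r}.$$

*Proof.* Choose a positive $N'\ge N$ with $\langle N',y\rangle\le R$. Let $v=\max_{a\ne b}\|\phi_a-\phi_b\|_{N'}/(y_a+y_b)$. Then $v^rN'$ is feasible, so $v^{-r}\le R/c(y)$.

Take $\theta$ attaining the maximum in (1) for a pair attaining $v$, and put $g_a=\langle\phi_a,\theta\rangle/v$. This gives the pairwise claims and the first inequality. The second follows from $T\min_a|g_a|^r\le R/c(y)$. ∎

### C.2 Comparing the Two Complexities

**Lemma 13.** $\Gamma^r\lesssim\Lambda$.

*Proof.* Suppose first that $r=2$. Let $N$ be feasible for $\mathbf 1$, and put $\pi=N/\|N\|_1$ and $S=\sum_a\pi_a\phi_a\phi_a^\top$. Then
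$$4\|N\|_1\ge V(\pi,\pi)=2\big(d-\phi(\pi)^\top S^{-1}\phi(\pi)\big)\ge2(d-1).$$
Hence $\Lambda\ge c(\mathbf 1)\ge d/4\ge\Gamma^2/8$.

Now let $r>2$, and fix $q$. The function $V(q,\cdot)$ is finite and convex on the open simplex. The constraint $\phi(\pi)=\phi(q)$ is affine and has the interior feasible point $q$. A Lagrange multiplier therefore exists. After scaling it, there is $f\in\mathcal L$, with $\Delta=\Delta(f)$, such that
$$\inf_{\pi:\,\phi(\pi)=\phi(q)}V(q,\pi)=\inf_\pi\big\{V(q,\pi)+144\Lambda^{\varepsilon-1}\langle\pi-q,\Delta\rangle\big\}.$$

For each $k\ge0$, choose $N^k$ feasible for $2^{-k}\Delta+1$ with cost at most $2\Lambda$. Complete $N^k/(2\Lambda)$ to a distribution $\pi^k$ by adding mass to an optimal arm. Then $\langle\pi^k,\Delta\rangle\le2^k$. Put
$$\pi=(1-2^{1-r})\sum_{k\ge0}2^{-k(r-1)}\pi^k,\qquad\text{so that}\qquad\langle\pi,\Delta\rangle\le\frac1{1-2^{2-r}}.$$

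For a pair $a,b$, take the least $k\ge0$ with $2^k\ge\Delta_a+\Delta_b$. Since $\pi\ge2^{-k(r-1)}N^k/(4\Lambda)$,
$$\|\phi_a-\phi_b\|_\pi^\varepsilon\le3^\varepsilon(4\Lambda)^{\varepsilon-1}2^k\le36\Lambda^{\varepsilon-1}(1+2\Delta_a+2\Delta_b).$$
Thus $V(q,\pi)\le36\Lambda^{\varepsilon-1}(1+4\langle q,\Delta\rangle)$. The terms in $\langle q,\Delta\rangle$ cancel, so the constrained infimum is $\lesssim\Lambda^{\varepsilon-1}$. Since $\Lambda\gtrsim1$, we obtain $\Gamma^\varepsilon\lesssim\Lambda^{\varepsilon-1}$. ∎

## Appendix D. Auxiliary Lemmas

We use the following standard facts (see Lattimore and Szepesvári, 2020).

- **Exponential weights.** With $k$ experts, uniform initial weights, and losses satisfying $|\eta z_{t,i}|\le1$, the weights $\omega_t$ at rate $\eta$ satisfy
$$\sum_t\langle\omega_t,z_t\rangle-\min_i\sum_tz_{t,i}\le\frac{\log k}\eta+\eta\sum_t\langle\omega_t,z_t^2\rangle.\tag{9}$$
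- **Kiefer–Wolfowitz.** A G-optimal design has a second-moment matrix $S$ with $\phi_a^\top S^{-1}\phi_a\le d$ for all $a$.
- **Divergence decomposition.** Up to a bounded stopping time, the divergence between the histories of two stochastic instances is the sum of the armwise divergences, weighted by the expected pulls in the first instance.
- **Pinsker and Bretagnolle–Huber.** We have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P,Q)/2}$ and $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

**Proof of Lemma 1.** For a distribution $\pi$, the $L_r(\pi)$ norm dominates the $L_2(\pi)$ norm. Hence $\|x\|_\pi^2\le x^\top S^{-1}x$, where $S=\sum_a\pi_a\phi_a\phi_a^\top$. This gives the bound on $\pi_0$ in Section 5.1. With Jensen's inequality, it also gives $V(q,q)\le(2d)^{\varepsilon/2}$.

Taking $w=e_a-e_b$ in (1) gives $V(q,q)\le2\sum_aq_a^{2-\varepsilon}\le2K^{\varepsilon-1}$. This proves part 1. Part 2 follows by rescaling feasible allocations.

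For part 3, let $u$ minimize $y$. Since $d\ge2$, some $g\in\mathcal L$ has $g_u=0$ and $\|g\|_\infty=1$. Feasibility then forces
$$1\le2\|y\|_\infty\Big(\sum_{a\ne u}N_a\Big)^{1/r},$$
which gives the lower bound. For the upper bound, $N_a=y_a^{-r}$ is feasible, because it gives $\|\phi_a\|_N\le y_a$. ∎

**Proof of Lemma 2.** We have $\mathbb E_tZ=\langle x,\theta_t\rangle$ and $\mathbb E_t|Z|^\varepsilon\le\|x\|_{p_t}^\varepsilon$. The bias and second-moment bounds follow from
$$|Z|\mathbf 1\{|Z|>\tau\}\le|Z|^\varepsilon\tau^{1-\varepsilon},\qquad Z^2\mathbf 1\{|Z|\le\tau\}\le|Z|^\varepsilon\tau^{2-\varepsilon}.$$

Let $Y_k$ be the sum of the first $k$ centered estimates. Its increments are bounded by $2\tau$. Since $e^v\le1+v+v^2$ on $[-1,1]$, both processes $\exp\big(\pm Y_k/(2\tau)-k\zeta/(4\tau)\big)$ are supermartingales.

By Ville's inequality, with probability at least $1-2e^{-h}$, every $k\le n$ satisfies $|Y_k|\le n\zeta/2+2\tau h\le3n\zeta$. The bias adds at most $n\zeta$. ∎
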